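# The radius of local convergence of primal-dual methods for nonlinear semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Armand and Benoist proved that a primal-dual Newton method, with a prescribed barrier sequence and the fraction to the boundary rule, converges from every interior point of a fixed ball around a regular solution of a nonlinear program. We determine the size of this ball for block-diagonal semidefinite constraints. We assume strict complementarity, a nonsingular Jacobian and barrier parameters $\mu_{k+1}=\beta\mu_k^{1+\sigma}$ with $0\le\sigma<1$. Starting points need not satisfy the equality constraints. If the primal and dual solutions are both nonzero in some block, the radius has exact order $\mu_1^{1/2}$, for every problem and every smooth, regular, orthogonally invariant formulation of complementarity. Otherwise, one such formulation has a radius bounded away from zero. For the formulation $XZ+ZX=2\mu I$, a fixed ball exists only when the cone is polyhedral. In all other cases its radius, taken uniformly over the allowed step fractions, has exact order $\mu_1^{1/2}$ or $\mu_1^{1/(3-\sigma)}$. Projecting the Newton iterate instead of shortening the step always restores a fixed ball.

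**Key words.** nonlinear semidefinite programming, interior point methods, primal-dual methods, fraction to the boundary rule, radius of convergence

## 1 Introduction

Let $\mathbb S$ be the space of real symmetric $n\times n$ matrices with a given block-diagonal structure. We study the problem

$$\min f(X)\quad\text{subject to}\quad c(X)=0,\quad X\succeq0,$$

with $f:\mathbb S\to\mathbb R$ and $c:\mathbb S\to\mathbb R^m$. When all blocks have order one, this is an ordinary nonlinear program. Put $w=(X,y,Z)$, $v=(X,Z)$ and $\ell(w)=f(X)+y^\top c(X)-\langle Z,X\rangle$.

To apply Newton's method, one expresses the condition $XZ=\mu I$ by an equation $\Phi(X,Z,\mu)=0$ in $\mathbb S$. With $X\circ Z=(XZ+ZX)/2$, two standard choices are

$$\Phi_{\rm AHO}=X\circ Z-\mu I,\qquad \Phi_{\rm CHKS}=X+Z-\big((X-Z)^2+4\mu I\big)^{1/2}.$$

The first is due to Alizadeh, Haeberly and Overton [1]. The second is the matrix form of the Chen–Harker–Kanzow–Smale function [3].

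Let $F(w,\mu)=(\nabla_X\ell(w),\,c(X),\,\Phi(X,Z,\mu))$, and let $F'$ be its Jacobian in $w$. For a sequence $\mu_k\downarrow0$ fixed in advance, the Newton iterate $w_k^+$ solves

$$F'(w_k,\mu_{k+1})(w_k^+-w_k)+F(w_k,\mu_{k+1})=0.\tag{1.1}$$

Given $\tau_k\in(0,1)$, the fraction to the boundary rule sets

$$w_{k+1}=w_k+\alpha_k(w_k^+-w_k),\tag{1.2}$$

$$\alpha_k=\max\{\alpha\in(0,1]:\ v_k+\alpha(v_k^+-v_k)\succeq(1-\tau_k)v_k\}.\tag{1.3}$$

For nonlinear programs, Armand and Benoist [2] showed that this method needs no centering. Every interior starting point in a ball around a regular solution $w^*$ gives iterates that converge and eventually follow the central trajectory. The ball does not depend on how small the first barrier parameter is. We ask how large this ball is when the cone is curved, and whether a good choice of $\Phi$ can keep it from shrinking.

The answer depends only on the spectra of the blocks of $X^*$ and $Z^*$. Call a block *mixed* if both matrices are nonzero in it. Among smooth, regular, orthogonally invariant functions $\Phi$, one with a fixed ball exists if and only if no block is mixed. With a mixed block, all of them have a radius of order $\mu_1^{1/2}$, whatever $f$ and $c$ are. The reason is that invariance forces the Newton direction to point out of the cone at some boundary points arbitrarily close to $w^*$. For $\Phi_{\rm AHO}$ we also settle the case without mixed blocks. There, even an inactive constraint of order two destroys the fixed ball.

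The closest negative result is that of Muramatsu and Vanderbei [6]. On one linear semidefinite program, with $\mu=0$, they showed that several affine scaling methods can converge to a nonoptimal point. For the AHO direction, they showed that the continuous trajectory can do so too. Our upper bounds concern every regular problem, positive barrier parameters and, for mixed blocks, a whole class of formulations. They are also matched by lower bounds.

On the positive side, the local analyses of Yamashita and Yabe [9] and Okuno [7] start in a narrow neighborhood of the central trajectory, at distance of order $\mu$ from $w^*$. We assume no centrality. The lower bound of order $\mu_1^{1/2}$ uses the familiar comparison of the quadratic Newton error with $\mu$, as in [4], and our rate analysis adapts arguments of [2]. Projection was used in place of step truncation for bound constraints in [5].

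Section 2 states the results. Sections 3 to 5 collect estimates on the Newton iterate, the step length and the rate of convergence. The lower and upper bounds are proved in Sections 6 and 7. Section 8 treats the HKM and Nesterov–Todd directions on one example.

## 2 Notation, assumptions and main results

We use the trace inner product and the associated Euclidean norms, and write $B(w,\delta)$ for an open ball. A pair $v=(X,Z)$ is identified with the matrix $\operatorname{diag}(X,Z)$. We put $[A,B]=AB-BA$ and $S_{ij}=e_ie_j^\top+e_je_i^\top$ for $i\ne j$. The letter $C$ denotes positive constants that may change from line to line.

A *KKT point* satisfies $\nabla_X\ell(w)=0$, $c(X)=0$, $XZ=0$ and $v\succeq0$. We fix one, $w^*$, and make two assumptions throughout.

**Assumption 2.1** Near $X^*$, the functions $f$ and $c$ have Lipschitz continuous second derivatives.

**Assumption 2.2** We have $X^*+Z^*\succ0$, and the Jacobian of $w\mapsto(\nabla_X\ell(w),c(X),X\circ Z)$ is nonsingular at $w^*$.

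Given strict complementarity, nonsingularity follows from nondegeneracy and the second-order sufficient condition [9, Corollary 1].

**Definition 2.3** Let $\mathcal O$ be the group of orthogonal matrices with the given block structure. Let $\Phi$ be an $\mathbb S$-valued function with locally Lipschitz derivative on an $\mathcal O$-invariant open set containing $(X^*,Z^*,0)$. It is *admissible* if

- (a) $\Phi(X,Z,\mu)=0$ whenever $X,Z\succeq0$ and $XZ=\mu I$;
- (b) its derivative $\Phi'$ in $(X,Z)$ is surjective at $(X^*,Z^*,0)$;
- (c) $\Phi(QXQ^\top,QZQ^\top,\mu)=Q\,\Phi(X,Z,\mu)\,Q^\top$ for all $Q\in\mathcal O$.

Both $\Phi_{\rm AHO}$ and $\Phi_{\rm CHKS}$ are admissible. So is the smoothed Fischer–Burmeister function $X+Z-(X^2+Z^2+2\mu I)^{1/2}$.

The parameters are those of the rate analysis in [2]. Fix $\tau\in(0,\frac12)$, $\sigma\in[0,1)$ and $\beta>0$, with $\beta<1$ if $\sigma=0$. We require

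$$\mu_{k+1}=\beta\mu_k^{1+\sigma},\qquad 0<1-\tau_k\le\tau\rho_k,\quad\text{where }\rho_k:=\mu_{k+1}/\mu_k.\tag{2.1}$$

We always take $\mu_1$ sufficiently small. Then $\rho_k\le\gamma$ for a fixed $\gamma<1$, and

$$\rho_{k+1}=\rho_k^{1+\sigma}\ge\rho_k^2,\qquad \mu_k^2/\mu_{k+1}=\mu_k^{1-\sigma}/\beta,\qquad \log(1/\mu_k)=o(2^k).\tag{2.2}$$

The *radius* $R(\mu_1)$ is the supremum of the numbers $\delta$ such that (1.1)–(1.3) is well defined and converges to $w^*$, for every $w_0\in B(w^*,\delta)$ with $v_0\succ0$ and every $\{\tau_k\}$ satisfying (2.1). As in [2], $w_0$ need not satisfy any of the equations.

Let $w(\mu)$ be the central trajectory (see Lemma 3.2). A sequence *follows the trajectory* if $w_{k+1}=w_k^+$ for all large $k$ and $w_k=w(\mu_k)+o(\mu_k)$. In the theorems, $\varepsilon$, $c_0$ and $C$ are positive constants independent of $\mu_1$.

**Theorem 2.4** *Let $\Phi$ be admissible.*

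*(i) We have $R(\mu_1)\ge\varepsilon\mu_1^{1/2}$.*

*(ii) If some block is mixed, then $R(\mu_1)\le C\mu_1^{1/2}$. More precisely, for every small $\delta>0$, the ball $B(w^*,\delta)$ contains a nonempty open set of interior starting points with the following property. Every sequence (1.1)–(1.2) started there, with arbitrary $\alpha_k\ge0$ and $\mu_{k+1}$ such that*

$$v_k\succ0,\qquad 0\le\mu_{k+1}\le\max\{c_0\delta^2,\langle X_k,Z_k\rangle\}\qquad\text{for all }k,$$

*converges to a point that is not a KKT point.*

*(iii) If no block is mixed and $\Phi=\Phi_{\rm CHKS}$, then $R(\mu_1)\ge\varepsilon$.*

Part (ii) covers every line search that keeps the iterates interior. It also covers the usual choice of $\mu_{k+1}$ as a fraction of $\langle X_k,Z_k\rangle/n$. With that choice, the method is not locally convergent at any regular solution with a mixed block.

**Theorem 2.5** *Let $\Phi=\Phi_{\rm AHO}$. If all blocks have order one, then $R(\mu_1)\ge\varepsilon$. Otherwise $\varepsilon\mu_1^\kappa\le R(\mu_1)\le C\mu_1^\kappa$, where*

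$$\kappa=\begin{cases}1/(3-\sigma)&\text{if every block of $X^*$ and of $Z^*$ is a multiple of the identity,}\\ 1/2&\text{otherwise.}\end{cases}$$

The first assertion is the result of [2]. We refer to the case $\kappa=1/(3-\sigma)$ as the *scalar case*. Its upper bound is proved with fractions $\tau_k$ very close to one, which (2.1) allows. The upper bounds of order $\mu_1^{1/2}$ hold for every choice of fractions.

**Theorem 2.6** *Let $\Phi$ be admissible, and replace (1.2)–(1.3) by*

$$y_{k+1}=y_k^+,\qquad v_{k+1}=(1-\tau_k)v_k+\big[v_k^+-(1-\tau_k)v_k\big]_+,\tag{2.3}$$

*where $[\,\cdot\,]_+$ sets negative eigenvalues to zero. The radius of the resulting method is at least $\varepsilon$.*

For each lower bound in these theorems, we prove more: every interior sequence started within the stated distance follows the trajectory.

## 3 Preliminary results

The matrices $X^*$ and $Z^*$ commute. After a change of basis in $\mathcal O$, we may assume that $X^*=\operatorname{diag}(x_i)$ and $Z^*=\operatorname{diag}(z_i)$. For each $i$, exactly one of $x_i,z_i$ is nonzero. Define

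$$J(A,B)=Z^*\circ A+X^*\circ B,\quad\text{so that}\quad 2J(A,B)_{ij}=(z_i+z_j)A_{ij}+(x_i+x_j)B_{ij}.$$

**Lemma 3.1** *If $\Phi$ is admissible, then $\Phi'(v^*,0)=MJ$ for an invertible linear map $M$ of $\mathbb S$. This map preserves the space of diagonal matrices and each line $\mathbb RS_{ij}\subset\mathbb S$.*

*Proof.* Let $J(A,B)=0$. Define a block-diagonal matrix $H$ as follows:

- if $x_i,x_j>0$, put $H_{ij}=A_{ij}/(x_i+x_j)$;
- if $z_i,z_j>0$, put $H_{ij}=-B_{ij}/(z_i+z_j)$;
- if $x_i>0$ and $z_j>0$, put $H_{ji}=A_{ij}/x_i$ and $H_{ij}=0$.

With $P=I+sH$, the pairs $(PX^*P^\top,P^{-\top}Z^*P^{-1})$ are positive semidefinite and have product zero. Their velocity at $s=0$ is $(A,B)$. By (a), $\ker J\subset\ker\Phi'(v^*,0)$. Both maps are onto $\mathbb S$, so $\Phi'(v^*,0)=MJ$ with $M$ invertible.

Conjugation by a diagonal matrix of signs fixes $v^*$. It commutes with $J$ and, by (c), with $\Phi'(v^*,0)$. Hence it commutes with $M$. The joint eigenspaces of these conjugations are the space of diagonal matrices and the lines $\mathbb RS_{ij}$. □

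In particular, $F'(w^*,0)$ is nonsingular. We write $w^+=w+\Delta w(w,\mu)$ for the Newton iterate at $(w,\mu)$.

**Lemma 3.2** *There are $\bar\delta,b>0$, $K\ge1$ and a curve $w(\mu)=w^*+\mu w'+O(\mu^2)$ of zeros of $F(\cdot,\mu)$ such that the following holds for $w\in B(w^*,\bar\delta)$ and $0\le\mu\le\bar\delta$. The matrix $L(\mu):=v^*+\mu v'$ satisfies*

$$L(\mu)\succeq b\mu I,\qquad L(\rho\mu)\succeq\rho L(\mu)\quad(0\le\rho\le1),\tag{3.1}$$

*and*

$$\|w^+-w^*-\mu w'\|\le C(\|w-w^*\|^2+\mu^2).\tag{3.2}$$

*Moreover, $\|\Delta w\|\le1$, the functions $\Delta w$ and $\langle X,Z\rangle$ are $K$-Lipschitz in each of $w$ and $\mu$, and $w^*$ is the only KKT point in the ball.*

*Proof.* The implicit function theorem, applied with $\Phi_{\rm AHO}$, gives the curve and the equation $J(v')=I$. This equation shows that $v'$ is positive definite on $\ker v^*$. Hence $L(\bar\delta)\succ0$ for small $\bar\delta$. Since $L(\rho\mu)-\rho L(\mu)=(1-\rho)v^*\succeq0$, both parts of (3.1) follow.

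For small $\mu>0$ we thus have $v(\mu)\succ0$. The Lyapunov equation $X\circ Z=\mu I$ then gives $Z(\mu)=\mu X(\mu)^{-1}$. By (a), $F(w(\mu),\mu)=0$ for every admissible $\Phi$. The usual Newton estimate $\|w^+-w(\mu)\|\le C\|w-w(\mu)\|^2$ yields (3.2).

The map $\Delta w=-(F')^{-1}F$ is locally Lipschitz and vanishes at $(w^*,0)$. A KKT point satisfies $w^+=w$ for $\mu=0$. The remaining assertions therefore hold after reducing $\bar\delta$. □

## 4 Bounds on the step length

From now on, $\delta_k:=\|w_k-w^*\|$.

**Lemma 4.1** *Let $\delta_k<\bar\delta$, $v_k\succ0$ and $v_k^+\succeq-\chi v_k$ for some $\chi\ge0$. Then (1.2)–(1.3) gives $1-\alpha_k\le\tau\rho_k+\chi$ and*

$$\delta_{k+1}\le(\tau\rho_k+\chi)\delta_k+C(\delta_k^2+\mu_{k+1}).$$

*Proof.* We have $\tau_kv_k+\alpha(v_k^+-v_k)\succeq(\tau_k-\alpha(1+\chi))v_k$. Hence $\alpha_k\ge\tau_k/(1+\chi)\ge\tau_k-\chi$. Now use $\delta_{k+1}\le(1-\alpha_k)\delta_k+\|w_k^+-w^*\|$ and (3.2). □

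The next lemma bounds the sum of all step lengths when the direction points outward near the boundary.

**Lemma 4.2** *Let $w_0\in B(w^*,\bar\delta/2)$. Suppose that a unit vector $u$ and a number $\eta>0$ satisfy*

$$u^\top\Delta v(w_0,0)\,u<-\eta,\qquad u^\top v_0u<\eta^2/(16K^2).\tag{4.1}$$

*Consider a sequence (1.1)–(1.2) with $\alpha_k\ge0$, $v_k\succ0$ and $0\le\mu_{k+1}\le\eta/(4K)$. Then $\sum\alpha_k\le\eta/(8K^2)$, and $\{w_k\}$ converges to a point that is not a KKT point. If $\langle X_0,Z_0\rangle<\eta/(8K)$, it is enough that $0\le\mu_{k+1}\le\max\{\eta/(4K),\langle X_k,Z_k\rangle\}$.*

*Proof.* Put $r=\eta/(8K^2)$. Since $\eta<\|\Delta w(w_0,0)\|\le K\delta_0$, we have $r<\delta_0/8$ and $\eta/(4K)<\bar\delta$. Thus the closed ball of radius $r$ around $w_0$ lies in $B(w^*,\bar\delta)$ and does not contain $w^*$.

If $w_j$ lies in this closed ball, either hypothesis gives $\mu_{j+1}\le\eta/(4K)$. Therefore

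$$u^\top\Delta v(w_j,\mu_{j+1})\,u\le-\eta+Kr+\eta/4\le-\eta/2.$$

If $w_0,\dots,w_k$ all lie in it, then

$$0<u^\top v_{k+1}u\le u^\top v_0u-\frac\eta2\sum_{j\le k}\alpha_j.$$

Hence $\sum_{j\le k}\alpha_j<r$. Since $\|\Delta w\|\le1$, the point $w_{k+1}$ lies in the ball too. By induction the sequence stays there and has finite length. □

Lemma 4.2 applies in particular near a boundary point with $v\succeq0$, $vu=0$ and $u^\top\Delta v(w,0)u<-\eta$, because (4.1) holds at all nearby interior points.

## 5 Technical lemmas

The recurrence behind the lower bounds is

$$\delta_{k+1}\le\tau\rho_k\delta_k+C_0(\delta_k^2+\mu_{k+1}).\tag{5.1}$$

It is of the kind studied in [2, Section 6].

**Lemma 5.1** *Let $\nu\in\{0,\frac12\}$. Suppose that (5.1) holds whenever $\delta_k\le\varepsilon_0\mu_{k+1}^\nu$, for fixed $\varepsilon_0,C_0>0$. Put $\varepsilon=\min\{\varepsilon_0,1/(4C_0)\}$. If $\mu_1$ is small and $\delta_0\le\varepsilon\mu_1^\nu$, then $\delta_k=O(\mu_k)$.*

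*Proof.* Let $\delta_k\le\varepsilon\mu_{k+1}^\nu$. By (2.2), the three terms in (5.1) are at most $\frac12$, $\frac14$ and $\frac14$ times $\varepsilon\mu_{k+2}^\nu$. The bound therefore holds for all $k$. It gives $\delta_{k+1}\le\frac34\delta_k+C_0\mu_{k+1}$, so $\delta_k\to0$.

We claim that $\delta_k=o(\rho_k)$. This is clear if $\sigma=0$. If $\sigma>0$, then $\mu_{k+1}=O(\rho_k^2)$, and so $\delta_{k+1}\le C\max\{\delta_k,\rho_k\}^2$. If $\delta_k>\rho_k$ for all large $k$, then $\delta_k$ tends to zero quadratically. This contradicts $\log(1/\rho_k)=o(2^k)$. Hence $\delta_k\le\rho_k$ for some arbitrarily large $k$. For such $k$,

$$\delta_{k+1}\le C\rho_k^{1-\sigma}\rho_{k+1}.$$

So the inequality $\delta_k\le\rho_k$ persists, and the claim follows.

Finally, (5.1) gives

$$\frac{\delta_{k+1}}{\mu_{k+1}}\le\Big(\tau+C_0\frac{\delta_k}{\rho_k}\Big)\frac{\delta_k}{\mu_k}+C_0,$$

so $\delta_k/\mu_k$ is bounded. □

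**Lemma 5.2** *Let $\{w_k\}$ be generated from $v_0\succ0$ by (1.1) and either (1.2)–(1.3) or (2.3). If $\delta_k=O(\mu_k)$, the sequence follows the trajectory.*

*Proof.* By (2.2) and (3.2), $w_k^+=w(\mu_{k+1})+o(\mu_{k+1})$. It remains to show that $v_k^+\succeq(1-\tau_k)v_k$ for large $k$. By (3.1),

$$(1-o(1))L(\mu_{k+1})\preceq v_k^+\preceq(1+o(1))L(\mu_{k+1}).$$

For (1.2)–(1.3), we use a matrix version of the argument in [2, Section 7]. Let $t_k$ be the least number with $v_k\preceq t_kL(\mu_k)$. For large $k$, Lemma 4.1 applies with $\chi=0$, so $v_{k+1}\preceq\tau\rho_kv_k+v_k^+$. By (3.1), $t_{k+1}\le\tau t_k+1+o(1)$. Thus $\limsup\tau t_k\le\tau/(1-\tau)<1$, and eventually

$$(1-\tau_k)v_k\preceq\tau t_kL(\mu_{k+1})\preceq v_k^+.$$

For (2.3), put $r_k=\|v_k-L(\mu_k)\|/\mu_k$. The matrix $v_k^+-(1-\tau_k)v_k$ is within $(\tau r_k+o(1))\mu_{k+1}$ of

$$L(\mu_{k+1})-(1-\tau_k)L(\mu_k)\succeq\tfrac12b\mu_{k+1}I.$$

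Its distance to the semidefinite cone is $\|v_{k+1}-v_k^+\|$. Hence $r_{k+1}\le\tau r_k+o(1)$, so $r_k\to0$. The matrix is therefore positive definite for large $k$. □

## 6 Lower bounds on the radius

By Lemmas 5.1 and 5.2, a lower bound of order $1$ or $\mu_1^{1/2}$ follows once (5.1) is verified in the corresponding region.

*Proof of Theorem 2.4(i).* If $\delta_k\le\varepsilon_0\mu_{k+1}^{1/2}$ with $\varepsilon_0$ small, then (3.1) and (3.2) give $v_k^+\succ0$. Lemma 4.1 with $\chi=0$ gives (5.1). □

*Proof of Theorem 2.4(iii).* Consider one block. By symmetry, assume that $X^*=0$ and $Z^*\succ0$ in it. Near the solution, $D=Z-X$ is positive definite and

$$\Phi_{\rm CHKS}=2X-\mu G(D,\mu),\qquad G(D,\mu)=4\big(D+(D^2+4\mu I)^{1/2}\big)^{-1}.$$

The Newton equation reads $2X^+=\mu\big(G+\partial_DG[\Delta Z-\Delta X]\big)$. The matrix in parentheses tends to $2(Z^*)^{-1}$ as $(w,\mu)\to(w^*,0)$, and $Z^+$ tends to $Z^*$. So $v^+\succ0$ on a fixed ball, for all small $\mu>0$. Lemma 4.1 gives (5.1). □

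*Proof of Theorem 2.6.* The point $w_{k+1}$ is the projection of $w_k^+$ onto the convex set $\{w:v\succeq(1-\tau_k)v_k\}$. This set contains $w^*+(1-\tau_k)(w_k-w^*)$. Projections are nonexpansive, so

$$\delta_{k+1}\le\|w_k^+-w^*\|+(1-\tau_k)\delta_k.$$

By (3.2), this gives (5.1) on a fixed ball. □

*Proof of the lower bounds in Theorem 2.5.* For $\Phi_{\rm AHO}$, the last Newton equation is

$$Z\circ X^+=\mu I-X\circ\Delta Z,\tag{6.1}$$

and the same equation holds with $X$ and $Z$ exchanged. If all blocks have order one, it gives $v_k^+\succeq-C(\delta_k+\mu_{k+1})v_k$ on a fixed ball, and (5.1) follows. The bound for $\kappa=\frac12$ is Theorem 2.4(i).

Now consider the scalar case, with $\kappa=1/(3-\sigma)\in[\frac13,\frac12)$. Note that

$$\mu_{k+2}^\kappa=\beta^\kappa\mu_{k+1}^{4\kappa-1}.\tag{6.2}$$

Let $\delta_0\le\varepsilon\mu_1^\kappa$, and let $\varepsilon_1$ be the constant of Theorem 2.4(i). It suffices to find $k$ with $\delta_k<\varepsilon_1\mu_{k+1}^{1/2}$, since that theorem then applies from iteration $k$ on. Suppose that there is no such $k$, so that $\mu_{k+1}=O(\delta_k^2)$ throughout.

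Take an iteration with $\delta_k\le\varepsilon\mu_{k+1}^\kappa$, and drop the indices. In a block with $X^*=0$ and $Z^*=\omega I$, write $Z=\omega I+E$. Then (6.1) becomes

$$\omega X^+=\mu I-X\circ\Delta Z-E\circ X^+.\tag{6.3}$$

By (3.2), $E\circ X^+$ and $\Delta Z\,X\,\Delta Z$ are $O(\delta^3)$. Since $\delta^3\le\varepsilon^3\mu$, we have $\|E\circ X^+\|\le\mu/2$ for small $\varepsilon$. For $t>0$, the inequality $(tI-\Delta Z)X(tI-\Delta Z)\succeq0$ gives

$$X\circ\Delta Z\preceq\frac t2X+\frac1{2t}\Delta Z\,X\,\Delta Z.$$

Taking $t=C\delta^3/\mu$ with $C$ large, we obtain $\omega X^+\succeq-\frac t2X$. Also $Z^+\succ0$ in this block. Blocks with $Z^*=0$ are symmetric.

Thus Lemma 4.1 applies with $\chi=O(\delta^3/\mu)$. Since $\delta^2+\mu=O(\delta^4/\mu)$ and $\tau<\frac12$,

$$\delta_{k+1}\le\max\{\rho_k,\ C_1\delta_k^3/\mu_{k+1}\}\,\delta_k,\tag{6.4}$$

with $C_1$ independent of $\varepsilon$.

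Choose $\varepsilon$ with $C_1\beta^{-\kappa}\varepsilon^3\le\frac12$, and put $q_k=\delta_k/\mu_{k+1}^\kappa$. From (6.2) and $\rho_k\le\rho_{k+1}^\kappa$ we get $q_{k+1}\le\max\{1,C_1\beta^{-\kappa}q_k^3\}\,q_k$. So $q_k\le\varepsilon$ and (6.4) hold for all $k$.

If the second term attains the maximum in (6.4) for every $k$, then $q_{k+1}\le C_1\beta^{-\kappa}q_k^4$. Hence $\log(1/\delta_k)$ grows at least like $4^k$. This contradicts (2.2) and $\mu_{k+1}=O(\delta_k^2)$.

Otherwise $C_1\delta_k^3\le\rho_k\mu_{k+1}$ for some $k$. Then $\delta_{k+1}\le\rho_k\delta_k$, and

$$C_1\delta_{k+1}^3\le\rho_k^4\mu_{k+1}\le\rho_{k+1}\mu_{k+2}.$$

The inequality persists, so $\delta_k=O(\mu_k)$. This again contradicts (2.2) and $\mu_{k+1}=O(\delta_k^2)$. □

## 7 Upper bounds on the radius

*Proof of Theorem 2.4(ii).* Let the indices $1,2$ belong to a mixed block, with $x_1>0$ and $z_2>0$. Put $\Omega=e_2e_1^\top-e_1e_2^\top$ and $Q_a=\exp(a\Omega)\in\mathcal O$. We rotate $X^*$ and $Z^*$ through slightly different angles. For small $a>0$ and $|s|\le a$, set $y=y^*$ and

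$$v=v(a,s)=\big(Q_aX^*Q_a^\top,\ Q_{a+s}Z^*Q_{a+s}^\top\big).$$

Let $\Delta v$ be the Newton step at this point for $\mu=0$. Put $d=a\,\partial_av+s\,\partial_sv$, that is,

$$d=\big(a[\Omega,X],\ (a+s)[\Omega,Z]\big).$$

Taylor's formula gives $v-d=v^*+O(a^2)$. By (3.2), $U:=\Delta v+d$ is therefore $O(a^2)$.

Let $\Psi(s)=\Phi(X^*,Q_sZ^*Q_s^\top,0)$. Then $\Psi(0)=0$, and (c) gives $\Phi(v(a,s),0)=Q_a\Psi(s)Q_a^\top$. Differentiate this identity in $a$ and $s$, and use $\Phi'(v,0)\Delta v=-\Phi(v,0)$. We obtain

$$\Phi'(v,0)\,U=Q_a\big(a[\Omega,\Psi(s)]+s\Psi'(s)-\Psi(s)\big)Q_a^\top=as\,[\Omega,\Psi'(0)]+O(s^2+a^3).$$

Replacing $\Phi'(v,0)$ by $\Phi'(v^*,0)=MJ$ changes the left side by $O(a^3)$. Hence

$$J(U)=as\,H+O(s^2+a^3),\qquad H:=M^{-1}[\Omega,\Psi'(0)].\tag{7.1}$$

Now

$$\Psi'(0)=M\big(X^*\circ[\Omega,Z^*]\big)=-\tfrac12x_1z_2\,M(S_{12}),$$

which is a nonzero multiple of $S_{12}$ by Lemma 3.1. Also $[\Omega,S_{12}]=2(e_2e_2^\top-e_1e_1^\top)$. By Lemma 3.1 again, $H$ is a nonzero diagonal matrix.

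Choose $i$ with $H_{ii}\ne0$ and put $h=H_{ii}/(x_i+z_i)$. If $x_i=0$, let $u=Q_ae_i$, a null vector of $X$. If $z_i=0$, let $u=Q_{a+s}e_i$, a null vector of $Z$. In either case regard $u$ as a null vector of $v$. The commutator form of $d$ gives $u^\top d\,u=0$. The $(i,i)$ entry of (7.1) then yields

$$u^\top\Delta v\,u=u^\top Uu=h\,as+O(s^2+a^3).$$

Moreover, $\langle X,Z\rangle=x_1z_2\sin^2s$.

Take $s=-\epsilon a\operatorname{sign}h$ and $\eta=|h|\epsilon a^2/2$. Fix $\epsilon>0$ small. For all small $a$ we then have

$$u^\top\Delta v\,u<-\eta,\qquad\langle X,Z\rangle<\eta/(8K).$$

Lemma 4.2 applies to all nearby interior points. Since $\|w-w^*\|=O(a)$, we may take $a$ to be a fixed small multiple of $\delta$. This proves the precise assertion. The bound on $R$ follows by taking $c_0\delta^2=\mu_1$. □

*Proof of the upper bounds in Theorem 2.5.* By Theorem 2.4(ii), we may assume that no block is mixed. Select a block of order at least two, containing the indices $1,2$. The Newton step enters below only through (3.2) and (6.1), so by symmetry we may assume that $X^*=0$ in this block. Put

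$$u=(e_1-e_2)/\sqrt2,\qquad g=(e_1+e_2)/\sqrt2.$$

Define a direction $d$ as follows. In the selected block, its $X$ and $Z$ components are $I-uu^\top$ and $e_1e_1^\top$. In every other block, the component belonging to the matrix that vanishes at $w^*$ is $I$. All remaining components are zero. For small $s>0$, the matrix $v$ at $w^*+sd$ has the null vector $u$, and its other eigenvalues are at least $s$.

*The case $\kappa=\frac12$.* We can select the block and the indices so that $z_1>z_2$. At $w^*+sd$ with $\mu=0$, equations (3.2) and (6.1) give, in this block,

$$Z^*\circ X^+=s^2\,(I-uu^\top)\circ e_1e_1^\top+O(s^3).$$

The entries $(1,1)$, $(1,2)$ and $(2,2)$ of the leading term are $s^2/2$, $s^2/4$ and $0$. Therefore

$$u^\top\Delta X\,u=u^\top X^+u=\frac{s^2}4\Big(\frac1{z_1}-\frac2{z_1+z_2}\Big)+O(s^3).$$

The coefficient is negative. Lemma 4.2 applies at nearby interior points with $\eta$ of order $s^2$. Taking $s$ to be a large multiple of $\mu_1^{1/2}$ proves the bound.

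*The scalar case.* Now $Z^*=\omega I$ in the selected block. The outward component has only order $s^3$, and we must follow several iterations before it dominates $\mu$.

Fix a small $\epsilon>0$. The constants below do not depend on it. Suppose that at iteration $k$, with $\mu=\mu_{k+1}$,

$$w_k=w^*+s_kd_k,\quad\|d_k-d\|\le\epsilon,\quad0<s_k\le\epsilon,\quad\mu\le\epsilon s_k^2,\quad0<\lambda\le\mu^3,\tag{7.2}$$

where $\lambda=\lambda_{\min}(v_k)$. Write $s=s_k$. The eigenvalue $\lambda$ is simple, and it has a unit eigenvector $\hat u=u+O(\epsilon)$ in the selected block of $X$.

In that block, (3.2) gives $X^+=O(s^2)$ and $\Delta Z=-E+O(s^2)$. So (6.3) gives

$$\omega X^+=\mu I+X\circ E+O(s^3).$$

We substitute this into the last term of (6.3), and use $\hat u^\top(X\circ\Delta Z)\hat u=\lambda\,\hat u^\top\Delta Z\,\hat u=O(s^7)$. For $d_k=d$, direct calculation gives

$$g^\top(X\circ E)u=s^2/4,\qquad u^\top\big(E\circ(X\circ E)\big)u=\tfrac12u^\top EXEu=s^3/8.$$

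Consequently

$$\omega\,g^\top X^+\hat u=\big(\tfrac14+O(\epsilon)\big)s^2,\qquad \omega\,\hat u^\top X^+\hat u=(1+O(\epsilon))\mu-\Big(\frac1{8\omega}+O(\epsilon)\Big)s^3.\tag{7.3}$$

The same calculation with barrier parameter zero gives $\hat u^\top\Delta v(w_k,0)\hat u<-\eta$, where $\eta=s^3/(16\omega^2)$.

If $\mu\le\eta/(4K)$, then $\lambda<\mu^2\le\eta^2/(16K^2)$. Lemma 4.2 then applies from $w_k$ on, and the sequence does not converge to $w^*$. We call such an iteration *trapped*.

If the iteration is not trapped, then $s^3/\mu$ is bounded. We claim that

$$\theta:=1-\alpha_k\ge c_1s^3/\mu\tag{7.4}$$

for a constant $c_1>0$. This is clear if $\alpha_k<\frac12$. If $\alpha_k\ge\frac12$, apply the Cauchy–Schwarz inequality to $X_{k+1}=\theta X+\alpha_kX^+\succ0$. By (7.3),

$$s^4\le C\,(g^\top X_{k+1}\hat u)^2\le C\,(g^\top X_{k+1}g)(\hat u^\top X_{k+1}\hat u)\le C(\theta s+s^2)\mu.$$

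Since $\mu\le\epsilon s^2$, the term $Cs^2\mu$ can be absorbed on the left. This proves (7.4).

Put $s_{k+1}=\theta s_k$ and $d_{k+1}=d_k+\alpha_k(w_k^+-w^*)/s_{k+1}$. Then $w_{k+1}=w^*+s_{k+1}d_{k+1}$, with

$$c_1s_k^4/\mu_{k+1}\le s_{k+1}\le s_k,\qquad\|d_{k+1}-d_k\|\le C\mu_{k+1}/s_k^2.\tag{7.5}$$

Because $\alpha_k<1$, the matrix $v_{k+1}-(1-\tau_k)v_k$ is singular. Hence $\lambda_{\min}(v_{k+1})\le(1-\tau_k)V$, where $V$ bounds $\|v\|$ on $B(w^*,\bar\delta)$. We choose

$$1-\tau_k=\min\{\tau\rho_k,\ \mu_{k+2}^3/V\}.$$

This satisfies (2.1) and preserves the last condition in (7.2).

Take $A\ge1$ with $c_1\beta^{-\kappa}A^3\ge2$, and put $s_0=A\mu_1^\kappa$. Let $w_0$ be $w^*+s_0d$ with $\mu_1^3uu^\top$ added to $X$. As long as (7.2) holds and no iteration is trapped, (6.2) and (7.5) show that $q_k=s_k/\mu_{k+1}^\kappa$ satisfies

$$q_{k+1}\ge c_1\beta^{-\kappa}q_k^4\ge q_k\ge1.$$

Thus $\mu_{k+1}/s_k^2\le\mu_{k+1}^{1-2\kappa}$. The sum of these bounds tends to zero with $\mu_1$, because $\kappa<\frac12$. So for small $\mu_1$, (7.5) shows by induction that (7.2) holds up to and including the first trapped iteration.

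If no iteration were trapped, $\log q_k$ would grow at least like $4^k$. But $q_k\le\mu_{k+1}^{-\kappa}$, which contradicts (2.2). Hence the sequence does not converge to $w^*$, and $R(\mu_1)\le\|w_0-w^*\|\le C\mu_1^\kappa$. □

## 8 An example with scaled directions

The HKM and Nesterov–Todd directions (see [8]) rescale the equations at each iterate, so Definition 2.3 does not cover them. We show on one example that they need not have a fixed ball either. At a point with $XZ=\xi I$, both replace the last Newton equation by

$$\Delta X\,Z+X\,\Delta Z=(\mu-\xi)I.\tag{8.1}$$

**Proposition 8.1** *Consider the problem of order two*

$$\min X_{22}\quad\text{subject to}\quad X_{11}=1,\quad X_{12}=0,\quad X\succeq0.$$

*With the HKM or the Nesterov–Todd direction, its radius is at most $C\mu_1^{1/2}$.*

*Proof.* The solution $X^*=\operatorname{diag}(1,0)$, $y^*=0$, $Z^*=\operatorname{diag}(0,1)$ satisfies Assumption 2.2. Consider the points

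$$X=\begin{pmatrix}1&a\\a&a^2+\xi\end{pmatrix},\qquad Z=\operatorname{adj}X,\qquad a,\xi>0,$$

with $y$ determined by $\nabla_X\ell=0$. Here $XZ=\xi I$.

In order two, the adjugate is linear and preserves semidefiniteness. Differentiating $X\operatorname{adj}X=(\det X)I$ shows that (8.1) and the linear equations are solved by

$$\Delta X=\begin{pmatrix}0&-a\\-a&\mu-\xi-2a^2\end{pmatrix},\qquad\Delta Z=\operatorname{adj}\Delta X.$$

This solution is unique, since a homogeneous solution satisfies $\langle\Delta X,\Delta Z\rangle=0$ and $\Delta X=-X\Delta ZX/\xi$. The iterates thus keep their form, and

$$a_{k+1}=(1-\alpha_k)a_k,\qquad\xi_{k+1}=(1-\alpha_k)\xi_k+\alpha_k\mu_{k+1}-\alpha_k^2a_k^2.$$

Put $m_k=\max\{\xi_k,\mu_{k+1}\}$. From $\xi_{k+1}>0$ we get $\alpha_ka_k<m_k^{1/2}$. If $a_k\ge m_k^{1/2}$, then $\alpha_k<1$, and the least eigenvalue of $X_k^{-1}X_{k+1}$ is $1-\tau_k$. The trace of this matrix is $2+\alpha_k(\mu_{k+1}-\xi_k)/\xi_k$. Taking its determinant gives

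$$\xi_{k+1}=(1-\tau_k)\big(\tau_k\xi_k+(1-\alpha_k)\xi_k+\alpha_k\mu_{k+1}\big)\le(1-\tau_k^2)m_k.$$

Hence $m_{k+1}\le q^2m_k$, where $q=\max\{\frac34,\gamma\}^{1/2}<1$.

Start with $\xi_0=\mu_1$ and $a_0=2\mu_1^{1/2}/(1-q)$. By induction,

$$a_k\ge a_0-\sum_{j<k}m_j^{1/2}\ge a_0/2\ge m_k^{1/2}\quad\text{for all }k.$$

So $X_k$ does not converge to $X^*$. □

The iterates in this example satisfy $X_kZ_k=\xi_kI$ exactly. The failure therefore cannot be attributed to a loss of centrality.

## 9 Conclusion

Under Assumptions 2.1 and 2.2, the fixed ball of [2] survives for some admissible formulation exactly when no block of the solution is mixed. For the AHO formulation it survives only when the cone is polyhedral, and in all other cases we have found its exact order. With a mixed block, no choice of step length along the Newton direction removes the obstruction, whereas the projection (2.3) does.

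Two questions are not settled here. Our upper bounds use starting points that may violate the equality constraints, and the radius relative to the feasible set of a linear problem could be larger. For the HKM and Nesterov–Todd directions we have only an upper bound on one problem, obtained from special starting points. We do not know whether it holds for every problem with a mixed block.

## References

[1] F. Alizadeh, J.-P. A. Haeberly, and M. L. Overton, *Primal-dual interior-point methods for semidefinite programming: convergence rates, stability and numerical results*, SIAM J. Optim., 8 (1998), pp. 746–768.

[2] P. Armand and J. Benoist, *A local convergence property of primal-dual methods for nonlinear programming*, Rapport de recherche 2006-05, XLIM, Université de Limoges, 2006. Revised version in Math. Program., 115 (2008), pp. 199–222. Section numbers refer to the report.

[3] X. Chen and P. Tseng, *Non-interior continuation methods for solving semidefinite complementarity problems*, Math. Program., 95 (2003), pp. 431–474.

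[4] N. I. M. Gould, D. Orban, A. Sartenaer, and Ph. L. Toint, *Superlinear convergence of primal-dual interior point algorithms for nonlinear programming*, SIAM J. Optim., 11 (2001), pp. 974–1002.

[5] M. Heinkenschloss, M. Ulbrich, and S. Ulbrich, *Superlinear and quadratic convergence of affine-scaling interior-point Newton methods for problems with simple bounds without strict complementarity assumption*, Math. Program., 86 (1999), pp. 615–635.

[6] M. Muramatsu and R. J. Vanderbei, *Primal-dual affine-scaling algorithms fail for semidefinite programming*, Math. Oper. Res., 24 (1999), pp. 149–175.

[7] T. Okuno, *Local convergence of primal-dual interior point methods for nonlinear semi-definite optimization using the family of Monteiro–Tsuchiya directions*, arXiv:2009.03020, 2020.

[8] M. J. Todd, *A study of search directions in primal-dual interior-point methods for semidefinite programming*, Optim. Methods Softw., 11 (1999), pp. 1–46.

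[9] H. Yamashita and H. Yabe, *Local and superlinear convergence of a primal-dual interior point method for nonlinear semidefinite programming*, Math. Program., 132 (2012), pp. 1–30.
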